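# The Price of One Weight Vector in Gradient Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient Temporal Difference learning (GTD) stabilizes off-policy learning with a second weight vector. The $A_t^\top$TD algorithm of Qian and Zhang (2025) replaces that vector with a short queue of transitions. We determine how accurate any stable, time-invariant rule of this design can be. Let $K$ be the number of features and $\sigma$ the smallest singular value of the TD matrix. With one weight vector and a queue of $m$ transitions, the optimal worst-case asymptotic mean squared error is of order
$$\frac1t\left(\frac{K}{\sigma^2}+\frac{K^2}{m\sigma^4}\right),$$
whereas averaged GTD incurs only the first term. Matching GTD therefore takes a queue of $\Omega(K^2/\sigma^2)$ numbers, at least the order of the matrix that the design was meant to avoid. With $k<K$ auxiliary weights and small $\sigma$, the optimal second term is $(K-k)^2/(m\sigma^4)$. The lower bounds allow nonlinear updates, preconditioning, and iterate averaging. They come from a topological obstruction to stability, which we convert into a bound on variance.

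## 1 Introduction

An off-policy agent evaluates one policy from the experience of another. With linear features, temporal difference (TD) learning can diverge on this task (Baird, 1995), a failure known as the deadly triad.

Sutton et al. (2008) consider two repairs. The first, $A^\top$TD, multiplies the TD update by an estimated $K\times K$ matrix and is set aside for its quadratic cost. The second, GTD, has linear cost and learns a second weight vector. Qian and Zhang (2025) return to the first repair and estimate the matrix from one transition, taken $f(t)$ steps away from the transition in the TD update. Their algorithm, $A_t^\top$TD, has one weight vector and a queue of about $\ln^2t$ transitions. They prove almost sure convergence and, with a projection, a mean squared error of $O(f(t)\ln t/t)$. They conclude that it is as competitive as GTD, at negligible extra memory.

That comparison concerns the dependence on $t$. In this paper we examine the coefficient of $1/t$, which decides how many samples are needed. We exhibit problems on which this coefficient is at least $3K/\sigma^2$ times larger for $A_t^\top$TD than for averaged GTD, for every gap function that their analysis allows.

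Since $A_t^\top$TD reads only the two ends of its queue, one might hope that a better update removes the loss. Our main result gives the exact order of what can be gained. If $N=K/\sigma^2$ is the order of the coefficient for GTD, then the best stable rule with one weight vector and $m$ stored transitions has a coefficient of order $N+N^2/m$. We also solve the intermediate design problem for small $\sigma$. Removing even one of the $K$ auxiliary weights of GTD changes the dependence on $\sigma$ from $\sigma^{-2}$ to $\sigma^{-4}$, for every finite queue.

The hard problems are otherwise benign. They are finite and mix exactly in two steps. Their importance ratios are bounded, their features are whitened, and their TD matrix has condition number one.

## 2 Background

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix or linear map. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. A matrix is *Hurwitz* if all its eigenvalues have negative real part.

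Consider a finite Markov decision process with discount $\gamma$, target policy $\pi$, and behavior policy $\mu$. The behavior policy generates a stationary stream of states $S_t$, actions $A_t$, and rewards $R_{t+1}$. Let $x_t=x(S_t)\in\mathbb R^K$ be the feature and $\rho_t=\pi(A_t|S_t)/\mu(A_t|S_t)$ the importance ratio. A *transition* is $Y_t=(x_t,\rho_t,R_{t+1},x_{t+1})$. Define
$$\hat A_t=\rho_tx_t(\gamma x_{t+1}-x_t)^\top,\qquad \hat b_t=\rho_tR_{t+1}x_t,\qquad \Delta_t(w)=\hat A_tw+\hat b_t.$$
With $A=\mathbb E\hat A_t$ and $b=\mathbb E\hat b_t$, the goal is the TD fixed point $w_*=-A^{-1}b$.

GTD updates
$$\nu_{t+1}=\nu_t+\alpha_t(\Delta_t(w_t)-\nu_t),\qquad w_{t+1}=w_t-\alpha_t\hat A_t^\top\nu_t.\tag{1}$$
Given a nondecreasing gap function $f$, $A_t^\top$TD updates
$$w_{t+1}=w_t-\alpha_t\hat A_{t+f(t)}^\top\Delta_t(w_t).\tag{2}$$

## 3 Gap Rules: The Designs between GTD and $A_t^\top$TD

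A *gap rule* with $k$ auxiliary weights keeps $z=(w,\nu)\in\mathbb R^n$, where $n=K+k$, and updates
$$z_{t+1}=z_t+\alpha_t\,g_t(z_t),\qquad g_t(z)=g\big(z,(Y_{t+i})_{i\in\mathcal I}\big).\tag{3}$$
Here $\mathcal I$ is a finite set of nonnegative integers. The function $g$ is continuously differentiable in $z$ and arbitrary in the data.

The rule *has at most $m$ gaps* if the positive differences of elements of $\mathcal I$ take at most $m$ values. A rule that reads the newest transition and a queue of its $m$ predecessors has at most $m$ gaps. Update (2) with a constant $f>0$ has one gap, however large $f$ is.

Let $\bar g(z)=\mathbb Eg_t(z)$ and $z_*=(w_*,0)$, so that the auxiliary weights vanish at the solution, as in GTD. We call the rule *stable* on a problem if $\bar g(z_*)=0$ and $J=\nabla\bar g(z_*)$ is Hurwitz. Let $E\in\mathbb R^{n\times K}$ consist of the first $K$ columns of the identity. The *risk* of a stable rule is
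$$\mathcal R=\operatorname{tr}(L\Sigma L^\top),\qquad L=-E^\top J^{-1},\qquad \Sigma=\lim_{T\to\infty}\frac1T\operatorname{Cov}\Big(\sum_{t<T}g_t(z_*)\Big).\tag{4}$$

This is the asymptotic variance of Polyak and Juditsky (1992). Its meaning for Markovian data is given by Borkar et al. (2025, Theorems 4 and 5). Suppose the chain is finite and ergodic and the rule is stable and affine in $z$.

- If $\alpha_t=(t+1)^{-\kappa}$ with $\kappa\in(1/2,1)$, the average $\bar w_T$ of the iterates satisfies $T\,\mathbb E\|\bar w_T-w_*\|^2\to\mathcal R$.
- If $\alpha_t=C/(t+1)$ and $CJ+I/2$ is Hurwitz, then $T\,\mathbb E\|w_T-w_*\|^2$ converges to a limit that is at least $\mathcal R$.

Their theorems also cover nonlinear rules under global Lipschitz and stability conditions. Our bounds on $\mathcal R$ use only the definition (4).

A preconditioner, or constant ratios between several learning rates, can be absorbed into $g$. Independent random choices within the queue do not help: averaging $g$ over them preserves $J$ and can only decrease $\Sigma$.

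The following rule will turn out to be optimal. For $0\le k\le K$, let $\Pi_1$ extract the first $k$ coordinates of $\mathbb R^K$ and $\Pi_2$ the other $K-k$. With $\bar A_t=\frac1m\sum_{j=1}^m\hat A_{t+3j}$ and $\eta=K^{-1/2}$, update
$$\begin{aligned}\nu_{t+1}&=\nu_t+\alpha_t\big(\Pi_1\Delta_t(w_t)-\nu_t\big),\\ w_{t+1}&=w_t-\alpha_t\big(\hat A_t^\top\Pi_1^\top\nu_t+\eta\,\bar A_t^\top\Pi_2^\top\Pi_2\Delta_t(w_t)\big).\end{aligned}\tag{5}$$
For $k=K$ this is GTD. For $k=0$ and $m=1$ it is $A_t^\top$TD with $f\equiv3$ and a rescaled learning rate. It has at most $m$ gaps and needs a queue of length $3m$.

## 4 Asymptotic Analysis with One Weight Vector

An information bound alone cannot separate these designs. Indeed, formula (4) evaluated for plain TD gives the same value as for GTD. What plain TD lacks is stability, so the proof has to extract variance from stability.

We use two ingredients. First, Hurwitz matrices form a contractible set. As $A$ ranges over the scaled orthogonal matrices, the response of a stable rule to the rewards must therefore wrap around the orthogonal group as $A^{-1}$ does. Second, an update that sees few transitions can change its mean response quickly with $A$ only by being noisy.

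Fix $\gamma\in[1/2,1)$. Let $\mathcal C(K,\sigma)$ be the class of problems that satisfy the following assumptions.

**Assumption 4.1.** The behavior chain is finite and irreducible, and its two-step transition matrix has identical rows. Moreover, $\pi(a|s)\le65\,\mu(a|s)$ for all $s,a$.

**Assumption 4.2.** We have $\mathbb E[x_tx_t^\top]=I$ and $\mathbb E(v^\top x_t)^4\le5^4$ for every unit vector $v$. All singular values of $A$ are at least $\sigma$. The TD error at the solution satisfies $|R_{t+1}+(\gamma x_{t+1}-x_t)^\top w_*|\le2$.

These imply the assumptions that Qian and Zhang (2025) place on the problem, and a lower bound for this class holds for every larger class. Under Assumption 4.1 the transitions $Y_t,Y_{t+3},Y_{t+6},\dots$ are independent. A gap of three thus removes the double sampling bias entirely.

Let $\mathcal R^*(k,m)$ be the infimum of $\sup_{\mathcal C(K,\sigma)}\mathcal R$ over all gap rules that have $k$ auxiliary weights, have at most $m$ gaps, and are stable throughout $\mathcal C(K,\sigma)$. The rule may depend on $K$, $\sigma$, and $\gamma$.

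**Theorem 1.** *For all $K\ge2$, $m\ge1$, and $0<\sigma\le1/18$,*
$$\mathcal R^*(0,m)\asymp\frac K{\sigma^2}+\frac{K^2}{m\sigma^4},\qquad\mathcal R^*(K,m)\asymp\frac K{\sigma^2}.$$
*Rule (5) attains both orders.*

**Proof.** The upper bounds follow from the next lemma, proved in Appendix C.1.

**Lemma 2.** *For $0\le k\le K$, rule (5) is stable on $\mathcal C(K,\sigma)$ and has $\mathcal R\lesssim K/\sigma^2+(K-k)^2/(m\sigma^4)$.*

For the lower bounds we construct problems $\mathcal M_{U,\theta}$, indexed by $U\in O(K)$ and a small $\theta\in\mathbb R^K$. Set
$$\epsilon=\frac{9\sigma}\gamma\le1,\qquad \lambda=1+\epsilon^2\Big(1-\frac1{4K}\Big),\qquad a=\frac9\gamma,\qquad p=\frac{7-\lambda}{a^2}.$$
A *seed* $\omega=(u,\zeta,c,\xi)$ consists of two independent pairs.

- The vector $u$ is uniform on $\{\pm1\}^K$. Given $u$, the signs $\zeta_{ji}$, for $j\le K$ and $i\le4K$, are independent with means $\epsilon(Uu)_j/\sqrt{4K}$. These means lie in $[-1/2,1/2]$. Define $y\in\mathbb R^K$ by $y_j=\sum_i\zeta_{ji}/\sqrt{4K}$.
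- The vector $c$ is uniform on $\{\pm1\}^K$. Given $c$, the sign $\xi$ has mean $\theta^\top c$.

The environment draws independent seeds $\omega_t$. The actions are $0$ and $1$. In every state, the target policy takes action $1$ and the behavior policy takes it with probability $p$. The state, reward, and feature are
$$S_t=(\omega_{t-1},A_{t-1},\omega_t),\qquad R_{t+1}=\xi_t,\qquad x_t=\tfrac13\big(u_t+y_{t-1}+c_t+aA_{t-1}c_{t-1}\big).\tag{6}$$
Only the transition probabilities depend on $(U,\theta)$.

**Lemma 3.** *For all $U\in O(K)$ and all sufficiently small $\theta$, the problem $\mathcal M_{U,\theta}$ belongs to $\mathcal C(K,\sigma)$, with $A=\sigma U^\top$ and $b=\theta/3$.*

Appendix C.2 contains the calculation. Now fix a stable rule with at most $m$ gaps and, for the moment, any $k$. Write $J(U),L(U),\Sigma(U),\mathcal R(U),\mathbb E_U$ for the quantities on $\mathcal M_{U,0}$, where $z_*=0$. Define the response to the rewards by
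$$F(U)=-\partial_\theta\,\bar g_{U,\theta}(0)\big|_{\theta=0}\in\mathbb R^{n\times K}.$$
The mean $\bar g_{U,\theta}$ is a finite sum of fixed $C^1$ functions, with weights that are polynomials in $(U,\theta)$. Hence $F$ and $J$ are smooth, and we may differentiate the identity $\bar g_{U,\theta}(-EU\theta/(3\sigma))=0$ at $\theta=0$. This gives
$$F(U)=-\frac{J(U)EU}{3\sigma},\qquad L(U)F(U)=\frac U{3\sigma}.\tag{7}$$
Since $J(U)$ is Hurwitz, the matrices
$$F_s(U)=\big(sI-(1-s)J(U)\big)\frac{EU}{3\sigma},\qquad0\le s\le1,\tag{8}$$
all have full column rank. They deform $F(U)$ into $EU/(3\sigma)$.

The next two lemmas, proved in Appendices C.3 and C.4, relate $F$ to the noise. Put $\ell=10m+5$.

**Lemma 4.** *There is a function $\phi$ of $\ell$ independent copies of $(u,\zeta)$, with values in $\mathbb R^{n\times K}$ and not depending on $U$, such that $F(U)=\mathbb E_U\phi$ and $\Sigma(U)\succeq\mathbb E_U[\phi\phi^\top]$.*

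**Lemma 5.** *Let $\psi$ be a real function of $\ell$ independent copies of $(u,\zeta)$. If $U,U'\in O(K)$ and $\epsilon\|U'-U\|\le1/(5\sqrt\ell)$, then the gradient of $W\mapsto\mathbb E_W\psi$ at $U'$ has squared norm at most $40\ell\epsilon^2\,\mathbb E_U\psi^2$.*

By Lemma 4, Jensen's inequality, and (7),
$$\mathcal R(U)\ge\mathbb E_U\|L(U)\phi\|^2\ge\frac K{9\sigma^2}.\tag{9}$$
This proves the lower bound for $k=K$.

Let $\partial_i$ denote differentiation along an orthonormal basis of the tangent space of $O(K)$. Apply Lemma 5 to every entry of $L(U)\phi$, with $L(U)$ held fixed, and use the first inequality in (9). We obtain
$$\sum_i\|L(U)\,\partial_iF(U')\|^2\le40\ell\epsilon^2\,\mathcal R(U)\qquad\text{whenever }\epsilon\|U'-U\|\le\frac1{5\sqrt\ell}.\tag{10}$$

Now let $k=0$. For $U\in SO(K)$, Gram–Schmidt gives a smooth factorization $F(U)=B(U)O(U)$, where $B$ is upper triangular with positive diagonal and $O$ is orthogonal. Factoring (8) in the same way shows that $O$ maps $SO(K)$ to itself and is homotopic to the identity. It therefore has degree one, so its Jacobian determinant has average one.

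Choose $U$ at which this determinant is at least one. The arithmetic–geometric mean inequality, applied to the squared singular values of the differential, gives
$$\sum_i\|\partial_iO\|^2\ge\dim SO(K)=\frac{K(K-1)}2.$$
Differentiating the factorization gives
$$O\,(F^{-1}\partial_iF)\,O^\top=B^{-1}\partial_iB+(\partial_iO)O^\top.$$
The first term on the right is upper triangular and the second is skew-symmetric. Comparing the entries below the diagonal shows that $\|F^{-1}\partial_iF\|^2\ge\frac12\|\partial_iO\|^2$.

By (7), $L=UF^{-1}/(3\sigma)$. Thus (10) with $U'=U$ yields
$$40\ell\epsilon^2\,\mathcal R(U)\ge\frac1{9\sigma^2}\sum_i\|F^{-1}\partial_iF\|^2\ge\frac{K(K-1)}{36\sigma^2}.$$
Since $\ell\le15m$ and $\epsilon\le18\sigma$, we get $\mathcal R(U)\gtrsim K^2/(m\sigma^4)$. Together with (9), this proves the theorem. ∎

To come within a constant factor of GTD, a gap rule with one weight vector thus needs $m\gtrsim K/\sigma^2$. Its queue then holds $\Omega(K^2/\sigma^2)$ feature coordinates. A rule that reads a bounded number of fixed positions loses a factor of order $K/\sigma^2$, however long its queue is.

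## 5 Asymptotic Analysis with Auxiliary Weights

A natural compromise is to keep part of the second weight vector. For small $\sigma$, rule (5) is an optimal way to do so.

**Theorem 6.** *Let $1\le k<K$, $m\ge1$, and $\sigma^2m(K-k)\le5\cdot10^{-7}$. Then*
$$\mathcal R^*(k,m)\asymp\frac K{\sigma^2}+\frac{(K-k)^2}{m\sigma^4}.$$

The response $F$ is now rectangular, so the degree argument is unavailable. In Appendix A we replace it with a lower bound on the volume of a cycle in a Stiefel manifold.

In particular, take any gap rule with fewer than $K$ auxiliary weights that is stable on $\mathcal C(K,\sigma)$ for every $\sigma>0$. Its worst-case risk exceeds that of GTD by a factor that grows at least as $\sigma^{-2}$ when $\sigma\to0$.

## 6 Analysis of $A_t^\top$TD with a Growing Gap

An increasing gap function makes (2) depend on time, so we treat it directly. The loss appears on every problem $\mathcal M_{U,0}$.

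**Proposition 7.** *Let $0<\sigma\le1/18$, and let $f$ be nondecreasing and eventually at least $3$. Run (2) on $\mathcal M_{U,0}$ from any fixed $w_0$, with $\alpha_t=C/(t+1)$ and any $C>0$. Then*
$$\liminf_{T\to\infty}T\,\mathbb E\|w_T-w_*\|^2\ge\frac{3K}{\sigma^2}\,\mathcal R_{\rm GTD},$$
*where $\mathcal R_{\rm GTD}=K/(p\sigma^2)$ is the risk of GTD on the same problem.*

Appendix C.5 gives the proof. The learning rate has the form used in the finite sample analysis of Qian and Zhang (2025), and $C$ may be tuned to the problem.

## 7 Related Work

The closest works are Qian and Zhang (2025) and Yao (2023). The latter studies two-sample gradient TD with independent samples and minibatches, and gives upper bounds that depend on the batch sizes. Tian et al. (2026) compare two-sample and auxiliary-vector algorithms for average-reward TD, also through upper bounds. Haque et al. (2024) give tight error bounds for GTD and its variants. These works analyze particular algorithms. To our knowledge, no earlier result bounds the variance of all stable rules in terms of their weights and stored transitions.

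Minimax lower bounds for policy evaluation, such as that of Li et al. (2023), apply to all estimators and so do not separate the two designs. Neither do lower bounds that count bits of memory (Dagan and Shamir, 2018; Sharan et al., 2019), since the less accurate design here is the one that uses more memory.

Several ingredients of our proofs are classical. The extra term in Lemma 2 is the variance of a degenerate U-statistic, as in jackknife instrumental variable estimation with many instruments (Chao et al., 2012). Lemmas 4 and 5 form a second-order information inequality in the manner of Bhattacharyya (1946). Brockett (1983) and Coron (1990) give qualitative topological obstructions to feedback stabilization.

In Appendix B, the products of reflections are the standard cells of the orthogonal group (Hatcher, 2002, Section 3.D). The coincidence condition comes from the filtration of Miller (1985), and the averaging step is a Crofton-type argument (Howard, 1993). For degrees and intersection numbers we follow Guillemin and Pollack (1974).

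## 8 Conclusion

A queue can replace the second weight vector of GTD for the purpose of convergence. For a stable time-invariant rule to match the asymptotic accuracy of GTD as well, the queue must have size quadratic in the number of features. We have given matching upper and lower bounds for this trade-off, with constants that we did not optimize.

The results are asymptotic and do not compare transients. Apart from Proposition 7, they do not cover update directions that change with time, such as restarts or queues that grow without bound. Whether Theorem 6 holds without its restriction on $\sigma$ remains open.

## References

- Baird, L. (1995). Residual algorithms: Reinforcement learning with function approximation. *ICML*.
- Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. *Sankhyā*.
- Borkar, V., Chen, S., Devraj, A., Kontoyiannis, I., and Meyn, S. (2025). The ODE method for asymptotic statistics in stochastic approximation and reinforcement learning. *Annals of Applied Probability*. Theorem numbers follow the June 2023 version of arXiv:2110.14427.
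- Brockett, R. (1983). Asymptotic stability and feedback stabilization. In *Differential Geometric Control Theory*.
- Chao, J., Swanson, N., Hausman, J., Newey, W., and Woutersen, T. (2012). Asymptotic distribution of JIVE in a heteroskedastic IV regression with many instruments. *Econometric Theory*.
- Coron, J.-M. (1990). A necessary condition for feedback stabilization. *Systems & Control Letters*.
- Dagan, Y., and Shamir, O. (2018). Detecting correlations with little memory and communication. *COLT*.
- Guillemin, V., and Pollack, A. (1974). *Differential Topology*. Prentice-Hall.
- Haque, S. U., Khodadadian, S., and Maguluri, S. T. (2024). Tight finite time bounds of two-time-scale linear stochastic approximation with Markovian noise. arXiv:2401.00364.
- Hatcher, A. (2002). *Algebraic Topology*. Cambridge University Press.
- Howard, R. (1993). The kinematic formula in Riemannian homogeneous spaces. *Memoirs of the AMS*.
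- Kiefer, J., and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canadian Journal of Mathematics*.
- Li, G., Wu, W., Chi, Y., Ma, C., Rinaldo, A., and Wei, Y. (2023). High-probability sample complexities for policy evaluation with linear function approximation. arXiv:2305.19001.
- Miller, H. (1985). Stable splittings of Stiefel manifolds. *Topology*.
- Polyak, B., and Juditsky, A. (1992). Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*.
- Qian, X., and Zhang, S. (2025). Revisiting a design choice in gradient temporal difference learning. *ICLR*. arXiv:2308.01170.
- Sharan, V., Sidford, A., and Valiant, G. (2019). Memory-sample tradeoffs for linear regression with small error. *STOC*.
- Sutton, R., Szepesvári, C., and Maei, H. (2008). A convergent $O(n)$ algorithm for off-policy temporal-difference learning with linear function approximation. *NeurIPS*.
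- Tian, H., Chen, Z., Paschalidis, I. Ch., and Olshevsky, A. (2026). Bridging the gap between average and discounted TD learning. arXiv:2605.02103.
- Yao, H. (2023). A new gradient TD algorithm with only one step-size: Convergence rate analysis using $L$-$\lambda$ smoothness. arXiv:2307.15892.

## Appendix A. Proof of Theorem 6

Put $q=K-k$ and $\mathcal R_{\max}=\sup_U\mathcal R(U)$. By Lemma 2 and (9), it remains to show that $\mathcal R_{\max}\gtrsim q^2/(m\sigma^4)$.

**A cycle of small diameter.** Let $X_i$ be the projective space of $\operatorname{span}(e_i,\dots,e_K)$, with the metric inherited from the unit sphere. The product $X=X_1\times\dots\times X_q$ has dimension
$$d=\sum_{i=1}^q(K-i)=\frac{q(n-1)}2\ge\frac{nq}3.$$
For a unit vector $v$, write $H_v=I-2vv^\top$. Define $\iota:X\to O(K)$ by
$$\iota(v_1,\dots,v_q)=H_{v_1}\cdots H_{v_q}.$$
A unit tangent vector in one factor has an image of squared norm $8$, so $\|\mathrm d\iota\|^2=8d$.

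The matrix $\iota(v)-I$ has rank at most $q$ and operator norm at most $2$. Hence $\mathcal U=\iota(X)$ has diameter at most $4\sqrt q$. The hypothesis gives $20\epsilon\sqrt{q\ell}\le360\sigma\sqrt{15mq}\le1$, so (10) holds for every pair $U,U'\in\mathcal U$.

**A common normalization.** We use the determinant maximization argument of Kiefer and Wolfowitz (1960). Let
$$D(U)=\sum_i\partial_iF(U)\,\partial_iF(U)^\top+\tau I.$$
By (10) and compactness, we can choose $\tau>0$ so small that
$$\operatorname{tr}\big(L(U)D(U')L(U)^\top\big)\le41\ell\epsilon^2\mathcal R_{\max}\qquad\text{for all }U,U'\in\mathcal U.$$
Let $Q$ maximize the determinant over the convex hull of $\{D(U):U\in\mathcal U\}$. The last bound also holds with $Q$ in place of $D(U')$. First-order optimality gives $\operatorname{tr}(Q^{-1}D(U))\le n$ on $\mathcal U$.

Put $\tilde F=Q^{-1/2}F$. By (7), $3\sigma U^\top L(U)Q^{1/2}$ is a left inverse of $\tilde F(U)$. The pseudoinverse $\tilde F^+$ is the left inverse of least norm. Therefore, on $\mathcal U$,
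$$\|\mathrm d\tilde F\|^2\le n,\qquad\|\tilde F^+\|^2\le\beta:=369\,\sigma^2\ell\epsilon^2\mathcal R_{\max}.\tag{11}$$

**Comparing volumes.** Let $\operatorname{pol}(Z)=Z(Z^\top Z)^{-1/2}$ and $\Phi=\operatorname{pol}\circ\tilde F\circ\iota$. Deforming $Q$ to the identity and then applying (8) shows that $\Phi$ is homotopic to $E\iota$, through maps whose values have orthonormal columns.

Let $\operatorname{Jac}\Phi$ be the product of the $d$ singular values of $\mathrm d\Phi$. For a linear map $S$, the product of its $d$ largest singular values is at most $(\|S\|^2/d)^{d/2}$. This product is submultiplicative under composition. Thus (11) and Lemma 8 below give
$$\operatorname{Jac}\Phi\le\Big(\frac{n\beta}d\cdot\frac nd\cdot8\Big)^{d/2}\le\Big(\frac{72\beta}{q^2}\Big)^{d/2}.$$
Lemma 9 below now implies $\beta\gtrsim q^2$. Since $\beta\lesssim m\sigma^4\mathcal R_{\max}$, the theorem follows. ∎

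## Appendix B. Auxiliary Lemmas

**Lemma 8.** *At any $Z\in\mathbb R^{n\times K}$ of full column rank, $\|\mathrm d\operatorname{pol}\|^2\le n\|Z^+\|^2$.*

**Proof.** By orthogonal invariance, take $Z=E\operatorname{diag}(s_1,\dots,s_K)$ with $s_j>0$. In direction $\dot Z$, the $(i,j)$ entry of the derivative is $(\dot Z_{ij}-\dot Z_{ji})/(s_i+s_j)$ for $i\le K$, and $\dot Z_{ij}/s_j$ for $i>K$. Summing over the coordinate directions gives
$$\|\mathrm d\operatorname{pol}\|^2=\sum_{i\ne j}\frac2{(s_i+s_j)^2}+k\sum_j\frac1{s_j^2}\le n\sum_j\frac1{s_j^2},$$
where we used $2/(s_i+s_j)^2\le(s_i^{-2}+s_j^{-2})/4$. ∎

Let $\mathcal V_j$ be the Stiefel manifold of $n\times j$ matrices with orthonormal columns, with the Frobenius metric. We keep the notation of Appendix A.

**Lemma 9.** *There is an absolute constant $c_1>0$ such that every smooth map $\Phi:X\to\mathcal V_K$ homotopic to $E\iota$ satisfies $\max_X\operatorname{Jac}\Phi\ge c_1^d$.*

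**Proof.** Let $\mathrm{Gr}$ be the Grassmannian of $q$-dimensional subspaces $V\subset\mathbb R^K$. We give it the Frobenius metric on the orthogonal projectors $P_V$. Its dimension is $qk$, and
$$d':=d+qk=nq-\frac{q(q+1)}2=\dim\mathcal V_q.$$

*Step 1: for every $G\in\mathcal V_K$ there is $(v,V)\in X\times\mathrm{Gr}$ such that $\Phi(v)$ and $G$ agree on $V$.*

Consider the bundle over $X\times\mathrm{Gr}$ whose fiber at $(v,V)$ consists of the linear isometries $V\to\mathbb R^n$. The base and the fiber are closed manifolds of the same dimension $d'$. The restrictions $\Phi(v)|_V$ and $G|_V$ define two sections, and their intersection number modulo two is invariant under homotopy.

Since $k\ge1$, the manifold $\mathcal V_K$ is connected. We may therefore compute the intersection number with $\Phi=E\iota$ and
$$Ge_i=-e_i\quad(i\le q),\qquad Ge_{q+j}=e_{K+j}\quad(j\le k).$$
At an intersection, the last $k$ rows force $V=\operatorname{span}(e_1,\dots,e_q)$. The remaining equations are $\iota(v)e_i=-e_i$ for $i\le q$. Because $H_{v_j}$ fixes $e_i$ when $j>i$, they give $v_1=\pm e_1,\dots,v_q=\pm e_q$ in turn. So there is exactly one intersection.

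To check transversality, write nearby subspaces as column spaces of $\binom{I_q}{Z}$, and linearize the equation $(E\iota(v)-G)\binom{I_q}{Z}=0$. The last $k$ rows give $\dot Z=0$. If $\dot v_1=\dots=\dot v_{i-1}=0$, then column $i$ gives $-2\dot v_i=0$. The linearization is thus injective, and the intersection is transversal. The intersection number is one, which proves Step 1.

*Step 2: averaging over $G$.*

Let $b_j$ be the volume of the unit ball in $\mathbb R^j$, and define
$$N_h(G)=\operatorname{vol}\{(v,V):\|(\Phi(v)-G)P_V\|\le h\}.$$
If $G$ is uniform on $\mathcal V_K$, its restriction to a fixed $V$ is uniform on $\mathcal V_q$. Fubini's theorem gives
$$\lim_{h\to0}h^{-d'}\,\mathbb EN_h(G)=b_{d'}\frac{\operatorname{vol}X\cdot\operatorname{vol}\mathrm{Gr}}{\operatorname{vol}\mathcal V_q}.\tag{12}$$

For fixed $G$, let $(v^0,V^0)$ be a point from Step 1. Then
$$\|(\Phi(v)-G)P_V\|\le\|\Phi(v)-\Phi(v^0)\|+2\|P_V-P_{V^0}\|.$$
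Restrict to points where each term on the right is at most $h/2$, and rescale normal coordinates by $1/h$. The limiting region in $X$ contains $\{\dot v:\|\mathrm d\Phi\,\dot v\|<1/2\}$. That set has volume $b_d2^{-d}/\operatorname{Jac}\Phi(v^0)$, which is infinite if the Jacobian vanishes. Hence
$$\liminf_{h\to0}h^{-d'}N_h(G)\ge\frac{b_d2^{-d}\cdot b_{qk}4^{-qk}}{\max\operatorname{Jac}\Phi}.$$
The unit ball of $\mathbb R^{d'}$ lies in the product of the unit balls of $\mathbb R^d$ and $\mathbb R^{qk}$, so $b_{d'}\le b_db_{qk}$. Fatou's lemma and (12) now yield
$$\max\operatorname{Jac}\Phi\ge4^{-d'}\frac{\operatorname{vol}\mathcal V_q}{\operatorname{vol}X\cdot\operatorname{vol}\mathrm{Gr}}.\tag{13}$$

*Step 3: evaluating the volumes.*

Let $a_j=2\pi^{(j+1)/2}/\Gamma((j+1)/2)$ be the volume of the unit $j$-sphere. The standard formulas are
$$\operatorname{vol}\mathcal V_q=2^{q(q-1)/4}\prod_{i=1}^qa_{n-i},\qquad\operatorname{vol}X=2^{-q}\prod_{i=1}^qa_{K-i},\qquad\operatorname{vol}\mathrm{Gr}=2^{qk/2}\prod_{i=1}^q\frac{a_{K-i}}{a_{q-i}}.$$
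Stirling's formula and $j\ln(n/j)\le n$ give $\ln a_j=-\frac j2\ln n+O(n)$, uniformly for $0\le j\le n$. Each of the three manifolds therefore has volume $n^{-\dim/2}e^{O(nq)}$. The powers of $n$ cancel in (13), because $d'=d+qk$. Since $d'\le nq\le3d$, the right side of (13) is at least $e^{-O(d)}$. ∎

## Appendix C. Proofs of Technical Results

### C.1 Proof of Lemma 2

Write $A_{(j)}=\Pi_jA$ and $q=K-k$. Since $\bar A_t$ is independent of $Y_t$, the mean update vanishes at $z_*$ and
$$J=\begin{pmatrix}-\eta A_{(2)}^\top A_{(2)}&-A_{(1)}^\top\\A_{(1)}&-I\end{pmatrix}.$$
For a complex unit eigenvector $(w,\nu)$, the eigenvalue has real part $-\eta\|A_{(2)}w\|^2-\|\nu\|^2$. If this were zero, then $\nu=0$ and $A_{(2)}w=0$. The second block row would give $A_{(1)}w=0$, and hence $w=0$. So $J$ is Hurwitz.

Write $\Delta_t=\Delta_t(w_*)$. Solving the block system gives
$$-Lg_t(z_*)=A^{-1}\Delta_t+\frac1m\sum_{j=1}^mH(\hat A_{t+3j}-A)^\top\Pi_2^\top\Pi_2\Delta_t,\tag{14}$$
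where $H=A^{-1}\operatorname{diag}(\eta I_k,I_q)A^{-\top}$. We have $\|H\|^2\le(\eta^2k+q)/\sigma^4\le(q+1)/\sigma^4$. The assumptions also give $\mathbb E\Delta_t=0$ and $\mathbb E[\Delta_t\Delta_t^\top]\preceq260I$.

Sum (14) over $t<T$ and split the sum by $t$ modulo three. This costs a factor of three in the second moment. Within one residue class the transitions are independent, so the first term of (14) contributes $\lesssim TK/\sigma^2$.

Within a class, the summands of the second term, indexed by $(t,j)$, are pairwise orthogonal. Indeed, for two distinct pairs of times, some time occurs only once, and the factor at that time has mean zero. Apart from the factor $1/m$, each summand has second moment at most
$$260\,\mathbb E\|\Pi_2\hat A_0H^\top\|^2=260\,\mathbb E\big[\rho_0^2\,\|\Pi_2x_0\|^2\,\|H(\gamma x_1-x_0)\|^2\big]\lesssim q\|H\|^2.$$
For the last step, expand both squared norms in coordinates, then use Cauchy–Schwarz and the fourth moment bound. The second term therefore contributes $\lesssim Tq(q+1)/(m\sigma^4)$. Since $q(q+1)\le2q^2$ for integers $q\ge0$, the lemma follows. ∎

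### C.2 Proof of Lemma 3

We have $1\le\lambda\le2$ and $9<a\le18$. Hence $5/324\le p\le6\gamma^2/81$ and $\rho_t=A_t/p\le65$. For small $\theta$, every seed has positive probability. The state $S_{t+2}$ is independent of $S_t$ and has full support. This verifies Assumption 4.1.

Given $u$, the coordinates of $y$ are independent, with means $\epsilon(Uu)_j$ and variances $1-\epsilon^2(Uu)_j^2/(4K)$. Thus $\mathbb E[yy^\top]=\lambda I$ and $\mathbb E[uy^\top]=\epsilon U^\top$. The four summands of $x_t$ in (6) are independent and centered, and $\rho_t$ is independent of $x_t$. It follows that
$$\mathbb E[\rho_tx_tx_t^\top]=\mathbb E[x_tx_t^\top]=\frac{2+\lambda+pa^2}9I=I,\qquad\mathbb E[\rho_tx_tx_{t+1}^\top]=\frac{\epsilon U^\top+aI}9.$$
Consequently $A=\gamma(\epsilon U^\top+aI)/9-I=\sigma U^\top$. Also $b=\mathbb E[\xi c]/3=\theta/3$.

A sign minus its mean has variance at most one and fourth moment at most three. A linear combination of independent such variables, with a unit coefficient vector, therefore has fourth moment at most three. Apply this to $u$, to $c$, and conditionally to $y-\epsilon Uu$. Since $a^4p\le324\cdot6<7^4$, every unit vector $v$ satisfies
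$$\big(\mathbb E(v^\top x_t)^4\big)^{1/4}\le\frac{3^{1/4}}3(1+2+1+7)<5.$$
Finally, the rewards are signs, the features are bounded, and $w_*=-U\theta/(3\sigma)$. The TD error at $w_*$ is thus at most two in absolute value for small $\theta$. ∎

### C.3 Proof of Lemma 4

Index the seeds by $\mathbb Z$ and set $\theta=0$. The vector $g_t=g_t(0)$ depends only on seeds and actions with indices in $t+\mathcal I'$, where $\mathcal I'=\mathcal I+\{-1,0,1\}$.

Let $\mathcal G$ be generated by all the pairs $(u_s,\zeta_s)$. The variables $(c_s,\xi_s,A_s)$ are independent of $\mathcal G$, and their law does not depend on $U$. Define
$$\phi_s=-\sum_{t\in s-\mathcal I'}\mathbb E[g_t\,\xi_sc_s^\top\mid\mathcal G].$$
This is a fixed function $\phi$ of the pairs $(u,\zeta)$ with indices in $s+\mathcal I'-\mathcal I'$. That set has at most $5(2m+1)=\ell$ elements.

On the seeds that determine $g_0$, the likelihood ratio of $\theta$ against $0$ is $\prod_{s\in\mathcal I'}(1+\xi_s\theta^\top c_s)$. Differentiating and using stationarity gives
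$$F(U)=-\sum_{s\in\mathcal I'}\mathbb E_U[g_0\,\xi_sc_s^\top]=\mathbb E_U\phi_0.$$

Conditionally on $\mathcal G$, the coordinates of the vectors $\xi_sc_s$, over all $s$, form an orthonormal family. Moreover, $\mathbb E[g_t\xi_sc_s^\top\mid\mathcal G]=0$ when $t\notin s-\mathcal I'$. For any $v\in\mathbb R^n$, Bessel's inequality therefore gives
$$\mathbb E_U\Big(v^\top\sum_{t=0}^{T-1}g_t\Big)^2\ge\sum_{s:\ s-\mathcal I'\subset[0,T)}\mathbb E_U\|\phi_s^\top v\|^2=(T-O(1))\,v^\top\mathbb E_U[\phi\phi^\top]v.$$
Since $\mathbb E_Ug_t=0$, dividing by $T$ and letting $T\to\infty$ proves the lemma. ∎

### C.4 Proof of Lemma 5

The probabilities of $(u,\zeta)$ are polynomials in the matrix parameter, so $\mathbb E_W\psi$ extends to complex matrices $W$. Write it as $\mathbb E_U[\Lambda_W\psi]$, where $\Lambda_W$ is the formal likelihood ratio of the $\ell$ copies.

For one sign with real mean $s\in[-1/2,1/2]$ and formal mean $s'\in\mathbb C$, the squared modulus of the likelihood ratio has expectation
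$$1+\frac{|s'-s|^2}{1-s^2}\le\exp\big(\tfrac43|s'-s|^2\big).$$
Multiplying over the signs and the copies gives
$$\mathbb E_U|\Lambda_W|^2\le\big(\mathbb Ee^{u^\top Qu}\big)^\ell,\qquad Q=\tfrac43\epsilon^2\operatorname{Re}\big((W-U)^*(W-U)\big)\succeq0.$$

Suppose $\epsilon\|W-U\|\le2/(5\sqrt\ell)$. Then $\operatorname{tr}Q\le16/(75\ell)<1/4$. For a standard Gaussian vector $Z$, the inequality $\cosh s\le e^{s^2/2}$ gives
$$\mathbb Ee^{u^\top Qu}=\mathbb Ee^{\sqrt2Z^\top Q^{1/2}u}\le\mathbb Ee^{Z^\top QZ}=\det(I-2Q)^{-1/2}\le e^{2\operatorname{tr}Q}.$$
By Cauchy–Schwarz, $|\mathbb E_W\psi|^2\le e^{32/75}\,\mathbb E_U\psi^2$ for all such $W$.

For any real matrix $D$ of unit norm, this bound holds on the complex disc $\{U'+zD:|z|\le1/(5\epsilon\sqrt\ell)\}$. By Cauchy's estimate, the squared derivative at $U'$ in direction $D$ is at most
$$25e^{32/75}\,\ell\epsilon^2\,\mathbb E_U\psi^2\le40\ell\epsilon^2\,\mathbb E_U\psi^2.$$
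Taking the supremum over $D$ completes the proof. ∎

### C.5 Proof of Proposition 7

On $\mathcal M_{U,0}$ we have $w_*=0$. The vectors $\Delta_t(0)=\rho_t\xi_tx_t$ are uncorrelated and have covariance $I/p$. Equation (14) with $k=K$ then gives $\mathcal R_{\rm GTD}=K/(p\sigma^2)$.

Put $B_t=\hat A_{t+f(t)}^\top\hat A_t$ and $v_t=\hat A_{t+f(t)}^\top\rho_tx_t$. Update (2) reads
$$w_{t+1}=(I-\alpha_tB_t)w_t-\alpha_t\xi_tv_t.$$
The $\xi_t$ are independent fair signs, independent of all the $B_s$ and $v_s$. With $\Psi_{t,T}=(I-\alpha_{T-1}B_{T-1})\cdots(I-\alpha_tB_t)$, it follows that
$$\mathbb E\|w_T\|^2\ge\sum_{t<T}\alpha_t^2\,\mathbb E\|\Psi_{t+1,T}v_t\|^2.\tag{15}$$

Once $f(t)\ge3$, independence gives $\mathbb EB_t=\sigma^2I$ and $\mathbb E\|v_t\|^2=\mathbb E\|\hat A_0\|^2/p$. The summand $(u_1+c_1)/3$ of $x_1$ is centered and independent of everything else in $\hat A_0$. Therefore
$$\mathbb E\|\hat A_0\|^2\ge\mathbb E[\rho_0^2\|x_0\|^2]\cdot\frac{2\gamma^2K}9=\frac{2\gamma^2K^2}{9p}\ge3K^2.\tag{16}$$

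Fix $\kappa\in(0,1)$ and consider $\kappa T\le t\le T$ with $T$ large. The implied constants below may depend on $\kappa$, $C$, and the problem. Let $\psi_{t,T}=\prod_{s=t}^{T-1}(1-\alpha_s\sigma^2)$. Telescoping gives
$$\Psi_{t,T}-\psi_{t,T}I=-\sum_{s=t}^{T-1}\alpha_s(B_s-\sigma^2I)\,\psi_{s+1,T}\Psi_{t,s}.$$
The matrices $B_s$ are bounded. Since $s\mapsto s+f(s)$ is injective, each of them is pairwise independent of all but at most twenty of the others. The partial sums of $\alpha_s(B_s-\sigma^2I)$ over this range therefore have second moment $O(1/T)$.

The factors $\psi_{s+1,T}\Psi_{t,s}$ are deterministically bounded, with increments $O(1/T)$ in $s$. Summation by parts thus gives $\mathbb E\|\Psi_{t,T}-\psi_{t,T}I\|=O(T^{-1/2})$, uniformly in $t$. Also $\psi_{t,T}=(t/T)^{C\sigma^2}+o(1)$, uniformly in $t$.

The $v_t$ are bounded, so we may substitute these estimates and (16) into the terms of (15) with $t\ge\kappa T$. Letting $T\to\infty$ and then $\kappa\to0$ yields
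$$\liminf_{T\to\infty}T\,\mathbb E\|w_T\|^2\ge\frac{3K^2}p\,C^2\int_0^1s^{2C\sigma^2-2}\,ds.$$
If $2C\sigma^2\le1$, the integral is infinite. Otherwise $C^2$ times the integral equals $C^2/(2C\sigma^2-1)\ge\sigma^{-4}$. In both cases the right side is at least $3K^2/(p\sigma^4)=(3K/\sigma^2)\,\mathcal R_{\rm GTD}$. ∎
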